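# Ignorance That an Ensemble of Sets Can Overcome and No Single Set of Priors Can

Claude

*Autonomous unpublished manuscript*

## Abstract

A believer is completely ignorant if, before evidence arrives, sentences are ranked only on logical grounds. Snow (1994a) represented such a believer by an ensemble of sets of priors, and used an impartiality axiom to argue that one set will not do. This paper drops that axiom and asks what each representation can learn.

For independent trials with finitely many hypotheses, each allowing finitely many positive distributions on a finite set of outcomes, we give exact conditions for an ignorant ensemble to learn the truth and for an ignorant single set to do so. The conditions differ, and exponentially many sets can be needed.

We then consider fitting a line through the origin to points with unknown positions and standard Gaussian errors in both coordinates. At every finite positive signal-to-noise ratio $c$, Snow's ensemble is consistent and every ignorant single set is inconsistent. For $c\ge4$ we find exactly the limiting accuracy that a single set can guarantee. At $c=4$ it is 18 degrees.

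## 1. INTRODUCTION

One reason to model belief by a set of probability distributions is that a set can express ignorance. The difficulty is to express ignorance and still learn. The set of all priors, for instance, is unmoved by any evidence that rules nothing out.

Snow (1994a; see also 1994b) proposed an *ensemble* of sets, which asserts an ordering when at least one of its sets does so unanimously. Related structures appear in decision theory (Lehrer and Teper, 2011; Hara, Ok and Riella, 2019). Snow's case against single sets rests on an impartiality assumption which their advocates can reject. Without it, his own example of a single set is ignorant, and merely needs stronger evidence than the ensemble before it reaches a verdict. This leaves open whether an ensemble can learn anything that a single set could not learn by waiting.

Later work on sets of priors does not answer that question. Walley (2002) obtained inferences with frequentist guarantees from contamination sets. Piatti, Zaffalon, Trojani and Hutter (2009) showed that near-ignorance can prevent learning about a latent variable, and Benavoli and Zaffalon (2011) examined the same tension in exponential families. Piatti and colleagues trace their obstacle to priors arbitrarily close to degenerate ones, and suggest excluding those priors. The obstacle found here survives that remedy. It comes from requiring unanimity.

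The present paper shows that waiting is not enough. Theorem 1 says exactly when a given number of ignorant sets can deliver a verdict in a finite domain. Theorem 2 decides which problems can be learned by one set, and which by an ensemble, when each of finitely many hypotheses allows finitely many positive distributions for a finite-valued trial. Theorems 3 and 4 treat line fitting with Gaussian errors in both coordinates. There, no ignorant single set is consistent at any finite positive signal-to-noise ratio. The negative results require neither convexity nor transitivity nor impartiality.

Some ingredients are classical. Models with a new nuisance parameter at each trial were studied by Neyman and Scott (1948). The consistency of orthogonal least squares, which underlies Theorem 3(a), is well known (see Gleser, 1981). The first-order argument in Lemma 3 comes from log-optimal betting (Bell and Cover, 1988), and our multipliers are a restricted kind of e-variable (Grünwald, de Heide and Koolen, 2024).

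## 2. NOTATION AND THE ASSUMPTION OF IGNORANCE

A *domain* is a measurable space $\Theta$ whose points, called *atoms*, are measurable. *Sentences* are measurable sets, and *priors* are probability measures on $\Theta$. Evidence $e$ is described by a bounded, positive, measurable likelihood $\ell_e$ on $\Theta$. The absence of evidence, *nil*, has constant likelihood.

**Definition.** An *ensemble* is a nonempty collection of nonempty sets of priors. A set *asserts* $S >e> T$ if each of its members $p$ satisfies $p(S\mid e)\ge p(T\mid e)$, that is,

$$\int_S \ell_e\,dp\ \ge\ \int_T \ell_e\,dp .$$

An ensemble asserts whatever any of its sets asserts. A single set is an ensemble with one member. We say that $S$ is *favored* when $S >e> \text{not } S$ is asserted.

We impose only the first of Snow's assumptions, and call an ensemble *ignorant* if it holds.

**A1.** If $S >nil> T$, then $T\subseteq S$.

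*Snow's ensemble* depends on a constant $0<\pi<1/2$. For each atom $\phi$, it contains the set $\{p: p(\{\phi\})\ge\pi\}$. For disjoint $S$ and $T$, it asserts $S >e> T$ whenever

$$\pi\,\ell_e(\phi)\ \ge\ (1-\pi)\sup_T\ell_e\quad\text{for some }\phi\in S. \tag{1}$$

## 3. WHAT IGNORANCE ALLOWS A SET TO ASSERT

**Lemma 1.** An ensemble is ignorant if and only if each of its sets contains, for every atom $\theta$, a prior with $p(\{\theta\})>1/2$.

For each ignorant set and each atom $\theta$ there is a measure $\nu^\theta$, of total mass less than one, with the following property. Whenever the set asserts $S >e> T$, with $S$ and $T$ disjoint and $\theta\in T$,

$$\ell_e(\theta)\ <\ \int_S\ell_e\,d\nu^\theta\ \le\ \sup_S\ell_e . \tag{2}$$

**Proof.** If every member of a set gives $\theta$ at most one-half, then the set asserts $(\text{not }\theta) >nil> \theta$, contrary to A1. Conversely, if $\theta\in T\setminus S$ and $p(\{\theta\})>1/2$, then $p(T)>p(S)$.

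Choose a member $p$ with $p(\{\theta\})>1/2$, and let $\nu^\theta$ be $2p$ restricted to the complement of $\theta$. The assertion gives $\int_S\ell_e\,dp\ge p(\{\theta\})\ell_e(\theta)>\ell_e(\theta)/2$, and (2) follows. //

In particular, Snow's ensemble is ignorant. Inequality (2) says that no ignorant ensemble can overrule maximum likelihood. It also says that each set must beat each rival atom $\theta$ with a mixture $\nu^\theta$ chosen *before* the evidence is seen.

**Theorem 1.** Let $\Theta$ be finite, let $S$ and $T$ be disjoint and nonempty, and let $E$ be a finite collection of possible items of evidence. The following are equivalent.

(i) Some ignorant ensemble of at most $m$ sets asserts $S >e> T$ for every $e\in E$.

(ii) $E$ is a union of $m$ parts such that $\max_S\ell>\max_T\ell$ for every convex combination $\ell$ of the likelihoods in any one part.

**Proof.** Given (i), let the $j$th part consist of the evidence on which the $j$th set makes the assertion. The defining inequalities are linear in the likelihood, so they persist under convex combinations. Now apply (2).

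Given (ii), fix a nonempty part and an atom $\theta\in T$. By the minimax theorem, some distribution $\nu$ on $S$ has $\int\ell_e\,d\nu>\ell_e(\theta)$ for every $e$ in the part. For small $\eta>0$, the prior $(\frac12+\eta)\delta_\theta+(\frac12-\eta)\nu$ therefore ranks $S$ above $T$ at every such $e$. Collect these priors for $\theta\in T$, together with the point masses $\delta_\theta$ for $\theta\notin T$. This set is ignorant by Lemma 1, and it makes the assertion throughout the part. //

Thus a single set that gives a verdict on each of several observations is committed to it on learning only that one of them occurred. An ensemble has no such commitment.

## 4. A CONVEX SET BUILT FROM MOVES BETWEEN ATOMS

The remaining positive results for single sets use one construction. A *move* is a Markov kernel on $\Theta$, that is, a rule for replacing an atom by a random atom.

**Lemma 2.** Let $K_1,K_2,\dots$ be finitely or countably many moves. Choose $\beta_j>0$ with $\beta=\sum_j\beta_j<1/2$. Then the set of priors

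$$C=\Big\{p:\ p\ge\sum_j\beta_j\,pK_j\Big\}$$

is convex and ignorant. Suppose that $L>0$ and that $\int\ell_e(\phi)K_j(\theta,d\phi)\ge L\,\ell_e(\theta)$ for every atom $\theta$ of a sentence $T$. Then $p(T\mid e)\le 1/(\beta_jL)$ for every $p\in C$.

**Proof.** The constraints are linear, so $C$ is convex. Put $K=\sum_j\beta_jK_j$. The prior $p=(1-\beta)\sum_{k\ge0}\delta_\theta K^k$ satisfies $p=(1-\beta)\delta_\theta+pK$. It therefore lies in $C$ and gives $\theta$ more than one-half. Finally, every $p\in C$ satisfies

$$\int_\Theta\ell_e\,dp\ \ge\ \beta_j\int_T\int\ell_e(\phi)\,K_j(\theta,d\phi)\,p(d\theta)\ \ge\ \beta_jL\int_T\ell_e\,dp.\qquad //$$

## 5. WHEN REPEATED TRIALS OVERCOME IGNORANCE

Consider hypotheses $s=1,\dots,N$, with $N\ge2$, and trials with finitely many possible outcomes. Hypothesis $s$ says that each trial is governed by some member of a finite nonempty set $W_s$ of strictly positive distributions. It does not say which member governs which trial. Let $Q_s$ be the convex hull of $W_s$.

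An atom is a complete specification $\theta=(s,w_1,w_2,\dots)$ with $w_i\in W_s$. Under $\theta$, the outcomes $X_i$ are independent with distributions $w_i$. After $n$ trials the likelihood is $\ell_n(\theta)=\prod_{i\le n}w_i(X_i)$. Let $H_s$ be the sentence that hypothesis $s$ is true.

An ensemble *learns* if, for every $s$ and under every atom of $H_s$, the probability that $H_s$ is favored after $n$ trials tends to one.

**Definition.** A positive function $f$ on the outcomes is a *multiplier from $t$ to $s$* if, for each $v\in W_t$, some $w_v\in Q_s$ satisfies $fv\le w_v$ pointwise. For $s\ne t$ and $q\in Q_s$, put

$$\Gamma_{st}(q)=\max_f\ \sum_x q(x)\log f(x),\qquad
\Delta_{st}(q)=\sum_xq(x)\log\frac{\max_{w\in W_s}w(x)}{\max_{v\in W_t}v(x)},$$

where $f$ ranges over these multipliers. Let $\Gamma$ and $\Delta$ be the respective minima over all $s\neq t$ and $q\in Q_s$.

It suffices to consider $f=\min_v w_v/v$, with the $w_v$ ranging over the compact set $Q_s$. So $\Gamma_{st}$ is continuous, and all the extrema are attained. Every multiplier is bounded by the ratio appearing in $\Delta_{st}$, so $\Gamma\le\Delta$.

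**Lemma 3.** Fix $s\ne t$ and $q\in Q_s$. There are distributions $w_v\in Q_s$, for $v\in W_t$, and a random pair $(X,B)$ with $X\sim q$ and $B\in W_t$, such that $f=\min_vw_v/v$ satisfies:

(i) $f(X)=w_B(X)/B(X)$ almost surely, and $\mathbb E\log f(X)=\Gamma_{st}(q)$;

(ii) $\mathbb E[\,w(X)/w_B(X)\mid B\,]\le1$ for every $w\in Q_s$.

**Proof.** Let $\lambda$ range over joint distributions of $(X,B)$ with first marginal $q$, and consider

$$\sum_{x,v}\lambda(x,v)\log\frac{w_v(x)}{v(x)}.$$

This function is continuous, linear in $\lambda$, and concave in $(w_v)$, on compact convex sets. It has a saddle point, minimizing in $\lambda$ and maximizing in $(w_v)$.

A minimizing $\lambda$ pairs each $x$ only with those $v$ that minimize $w_v(x)/v(x)$. This gives (i). Moving one maximizing $w_v$ toward $w$ cannot increase the function, so $\sum_x\lambda(x,v)\,(w(x)/w_v(x)-1)\le0$. This is (ii). //

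**Theorem 2.** In this model:

(a) Some ignorant ensemble learns if and only if $\Delta>0$. In that case Snow's ensemble learns.

(b) Some ignorant single set learns if and only if $\Gamma>0$. In that case the set can be chosen convex. If $\Gamma\le0$, no ignorant ensemble of finitely many sets learns.

(c) Suppose $\Gamma<0$, and fix $\delta>0$. For each $n$, let an ignorant ensemble of $m_n$ sets favor the true hypothesis after $n$ trials with probability at least $\delta$ under every atom. Then

$$\liminf_{n\to\infty}\ \frac1n\log m_n\ \ge\ -\Gamma .$$

**Proof.** By the strong law of large numbers, under any atom of $H_s$ the distance from the empirical distribution of the outcomes to $Q_s$ tends to zero almost surely.

*Part (a).* The quantity $\log(\max_{H_s}\ell_n/\max_{H_t}\ell_n)$ is the sum, over the observed outcomes, of the logarithm in the definition of $\Delta_{st}$. If $\Delta>0$, it tends to infinity almost surely under each atom of $H_s$, for every $t\neq s$. So (1) applies.

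If $\Delta\le0$, linearity gives $s\ne t$ and $w\in W_s$ with $\Delta_{st}(w)\le0$. Under the atom $(s,w,w,\dots)$, the sum is a random walk with nonpositive drift. By the law of large numbers or the central limit theorem, its probability of being positive has upper limit at most one-half. By (2), it must be positive for $H_s$ to be favored.

*Sufficiency in (b).* Let $\Gamma>0$. For each $s\ne t$, compactness gives finitely many multipliers from $t$ to $s$ such that every $q\in Q_s$ has $\sum_xq(x)\log f(x)>\Gamma/2$ for one of them.

Associate a move with each of these multipliers. It replaces $(t,v_1,v_2,\dots)$ by $(s,w'_1,w'_2,\dots)$, where the $w'_i$ are drawn independently from $W_s$ with means $w_{v_i}$. It fixes atoms outside $H_t$. For $\theta\in H_t$, the expected likelihood after the move is

$$\prod_{i\le n}w_{v_i}(X_i)\ \ge\ \ell_n(\theta)\prod_{i\le n}f(X_i).$$

Form the set $C$ of Lemma 2 from all these moves. Suppose $H_s$ is true. Almost surely, for all large $n$ and each $t\ne s$, one of the chosen multipliers from $t$ to $s$ has $\prod_i f(X_i)\ge e^{n\Gamma/3}$. By Lemma 2, the posterior probability of $H_t$ tends to zero uniformly over $C$.

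*A bound for all ignorant ensembles.* Choose $s,t,q$ attaining $\Gamma$, and apply Lemma 3. Draw a true atom from $H_s$ by choosing its distributions independently from $W_s$ with mean $q$. Averaged over this draw, the $X_i$ are independent with distribution $q$. Extend them to independent copies $(X_i,B_i)$ of the pair in Lemma 3. Let the rival atom be

$$\theta_n=(t,B_1,\dots,B_n,v_0,v_0,\dots),$$

where $v_0\in W_t$ is fixed.

Consider an ignorant ensemble of $m$ sets. Let $\nu_j^\theta$ be the measures of Lemma 1 for its $j$th set, and put

$$Z_j=\frac{\int_{H_s}\ell_n\,d\nu_j^{\theta_n}}{\prod_{i\le n}w_{B_i}(X_i)}.$$

Given $B_1,\dots,B_n$, the measure in the numerator is fixed and the outcomes are independent. Lemma 3(ii) therefore gives $\mathbb EZ_j\le1$.

If the $j$th set favors $H_s$, then (2) and Lemma 3(i) give $Z_j\prod_if(X_i)>1$. By Markov's inequality, for every $r$,

$$\Pr(H_s\text{ is favored})\ \le\ me^{-r}+\Pr\Big(\sum_{i\le n}\log f(X_i)\ge-r\Big). \tag{3}$$

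*Part (c).* Take $r=n\rho$ with $0<\rho<-\Gamma$. The last term of (3) tends to zero, so $m_n\ge(\delta-o(1))e^{n\rho}$.

*Necessity in (b).* Let $\Gamma\le0$ and let $m$ be finite. Suppose first that $f$ is not identically one. Since $q$ is strictly positive, the walk in (3) has either negative drift, or zero drift and positive variance. For fixed $r$, the last term then has upper limit at most one-half. Choosing $me^{-r}\le1/4$ bounds the upper limit of the left side by $3/4$. If the ensemble learned, dominated convergence would make that limit one.

If $f$ is identically one, then $v\le w_v$, and hence $v=w_v\in Q_s$, for every $v\in W_t$. It follows that $\Delta_{ts}\le0$, and part (a) shows that no ignorant ensemble learns. //

When every $W_s$ has one member, $\Gamma=\Delta$. This is why no difference in eventual learning appears among finitely many hypotheses that each fix the distribution of a trial. With two members each, the difference can be large.

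**Example.** A trial tosses three independent coins.

- Under hypothesis 1, the first coin has bias 0.9 or 0.1, the second is fair, and the third has bias 0.6.
- Under hypothesis 2, the first is fair, the second has bias 0.9 or 0.1, and the third has bias 0.4.

The first two coins cancel from the ratio of maximum likelihoods, so $\Delta=0.2\log1.5>0$. Snow's ensemble learns.

Let $q\in Q_1$ make the first two coins fair, and let $f$ be a multiplier from 2 to 1. For each result $x_2$ of the second coin, use the $v\in W_2$ that gives it probability 0.9. The inequality $fv\le w_v$ then bounds $f$ by $r_{x_2}(x_1)/0.9$ times the third coin's likelihood ratio, for some distribution $r_{x_2}$ of the first coin. Hence

$$\Gamma\le0.2\log1.5-\log1.8<-1/2 .$$

No ignorant single set learns, although the third coin alone would settle the question. Reliable success after $n$ trials takes more than $e^{n/2}$ sets when $n$ is large.

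## 6. NO IGNORANT SINGLE SET FITS A LINE CONSISTENTLY

Points on an unknown line through the origin of the plane are observed with error:

$$X_i=\mu_iu+\xi_i .$$

Here $u$ is a unit vector, the positions $\mu_i$ are unknown real numbers, and the $\xi_i$ are independent $N(0,I)$ vectors. An atom is $\theta=(u,\mu_1,\mu_2,\dots)$. Up to a factor common to all atoms,

$$\ell_n(\theta)=\prod_{i\le n}g(\mu_i,\,u\cdot X_i),\qquad g(\mu,y)=\exp\Big(\frac{y^2-(y-\mu)^2}2\Big).$$

An atom has *strength* $c$ if $n^{-1}\sum_{i\le n}\mu_i^2\to c$. This is its signal-to-noise ratio. Let $u_0$ be the true direction. For $0<\varepsilon<\pi/2$, let $S_\varepsilon$ be the sentence that the line makes an angle of at most $\varepsilon$ with the line through $u_0$.

Integrated likelihoods are continuous in the data, so the event that a finite ensemble favors a sentence is closed, and hence measurable.

We say that random quantities converge *fast* if the probability of any fixed deviation from the limit decays exponentially in $n$. Under an atom of strength $c$, Gaussian and chi-square tail bounds give

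$$\Sigma_n=\frac1n\sum_{i\le n}X_iX_i^{\top}\ \longrightarrow\ \Sigma=I+c\,u_0u_0^{\top}$$

fast, and therefore almost surely.

The next lemma builds a rival atom from part of the data, leaving the rest unpredictable. Put $\psi(v)=v-1-\log v$ for $v>1$, and $\psi(v)=0$ for $0\le v\le1$.

**Lemma 4.** Suppose $X_i=Y_i+\eta_i$, where the $\eta_i$ are independent $N(0,V)$ vectors, independent of the sequence $(Y_i)$. Suppose also that $n^{-1}\sum_{i\le n} Y_iY_i^\top\to M$ fast. Let $U$ be a nonempty closed set of unit vectors, and let the unit vector $u_1$ satisfy

$$u_1^\top Mu_1\ >\ \max_{u\in U}\big[u^\top Mu+\psi(u^\top Vu)\big]. \tag{4}$$

Then there are $A,\gamma>0$ such that every ignorant ensemble of $m$ sets favors the sentence $S=\{u\in U\}$ after $n$ observations with probability at most $Ame^{-\gamma n}$.

**Proof.** For a unit vector $u$, write $y_i=u\cdot X_i$, $a_i=u\cdot Y_i$, $v=u^\top Vu$ and $\tau=\max(1,v)$. Define

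$$G_i(u)=\tau^{-1/2}\exp\Big(\frac{y_i^2}2-\frac{(y_i-a_i)^2}{2\tau}\Big).$$

Given the sequence $Y$, the $y_i$ are independent $N(a_i,v)$ variables. For every real $\mu$,

$$\mathbb E\big[\,g(\mu,y_i)/G_i(u)\mid Y\,\big]\le1. \tag{5}$$

Indeed, if $v\ge1$, the ratio is that of the $N(\mu,1)$ density to the $N(a_i,v)$ density, and it has mean one. If $v<1$, the ratio is $\exp\big((\mu-a_i)(y_i-a_i)-(\mu-a_i)^2/2\big)$, whose mean is $\exp\big(-(1-v)(\mu-a_i)^2/2\big)$.

The average of $\eta_i\eta_i^\top$ converges fast to $V$. The average of $Y_i\eta_i^\top$ converges fast to zero, since given $Y$ its entries are centered Gaussians with variance $O(n^{-2}\sum_{i\le n}|Y_i|^2)$. Consequently

$$\frac2n\sum_{i\le n}\log G_i(u)\ \longrightarrow\ u^\top Mu+v-\frac v\tau-\log\tau\ =\ u^\top Mu+\psi(v)$$

fast, uniformly in $u$.

Let $b_i$ be $u_1\cdot Y_i$ rounded down to a multiple of $1/n$, and take the rival atom

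$$\theta_n=(u_1,b_1,\dots,b_n,0,0,\dots).$$

It depends only on $Y$ and takes countably many values. By (4), it lies outside $S$. Rounding changes the root mean square of the residuals by at most $1/n$, so

$$\frac2n\log\ell_n(\theta_n)=\frac1n\sum_{i\le n}\big[(u_1\cdot X_i)^2-(u_1\cdot X_i-b_i)^2\big]\ \longrightarrow\ u_1^\top Mu_1$$

fast. By (4), there is $\gamma'>0$ such that, outside an event of exponentially small probability,

$$\ell_n(\theta_n)\ \ge\ e^{\gamma'n}\max_{u\in U}\prod_{i\le n}G_i(u). \tag{6}$$

For the $j$th set of the ensemble, put

$$Z_j=\int_S\ \prod_{i\le n}\frac{g(\mu_i,u\cdot X_i)}{G_i(u)}\ d\nu_j^{\theta_n}(u,\mu).$$

Conditioning on $Y$ and using (5) gives $\mathbb EZ_j\le1$. If (6) holds and the $j$th set favors $S$, then (2) forces $Z_j>e^{\gamma'n}$. Markov's inequality and a union bound over the $m$ sets complete the proof. //

**Theorem 3.** Let the true atom be any atom of strength $c$, with $0<c<\infty$.

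(a) For every $\varepsilon$, Snow's ensemble almost surely favors $S_\varepsilon$ for all large $n$.

(b) Let $\varepsilon<\frac12\arcsin\min(1,1/c)$. There are $A,\gamma>0$, depending only on the true atom and $\varepsilon$, such that every ignorant ensemble of $m$ sets favors $S_\varepsilon$ after $n$ observations with probability at most $Ame^{-\gamma n}$. In particular, a finite ignorant ensemble almost surely favors $S_\varepsilon$ only finitely often.

**Proof.** (a) Maximized over the positions, $\log\ell_n$ equals $\frac n2u^\top\Sigma_nu$. For directions outside $S_\varepsilon$, we have $u_0^\top\Sigma u_0-u^\top\Sigma u\ge c\sin^2\varepsilon$. So (1) eventually holds.

(b) For a unit vector $h$, put

$$Y_i=\mu_iu_0+(h\cdot\xi_i)h,\qquad \eta_i=\xi_i-(h\cdot\xi_i)h .$$

This is a decomposition of the kind required in Lemma 4, with $M=cu_0u_0^\top+hh^\top$ and $V=I-hh^\top$. Since $u^\top Vu\le1$, the $\psi$ term in (4) vanishes.

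Measure angles from $u_0$. If $h$ is at angle $\chi$ and $u$ is at angle $\phi$, then

$$u^\top Mu=\frac{c+1}2+\frac12\operatorname{Re}\big[e^{-2\mathrm i\phi}(c+e^{2\mathrm i\chi})\big].$$

Choose $\alpha$ with $\varepsilon<\alpha<\frac12\arcsin\min(1,1/c)$. The circle of radius one centered at $c$ contains a nonzero point of argument $2\alpha$. Choose $\chi$ so that $c+e^{2\mathrm i\chi}$ is such a point. Then $u^\top Mu$ is maximized only along the line at angle $\alpha$, which is outside $S_\varepsilon$. Thus (4) holds, and Lemma 4 gives the bound. The last statement follows from the Borel–Cantelli lemma. //

Bayes' formula by itself is not at fault. Take the single prior that makes $u$ uniform and the positions independent $N(0,1)$ variables. Its posterior density for $u$ is proportional to $\exp(n\,u^\top\Sigma_nu/4)$, which concentrates on the true line. Nor is ignorance by itself at fault, as part (a) shows. The failure comes from combining ignorance with unanimity.

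## 7. THE EXACT LIMIT OF ACCURACY FOR A SINGLE SET

For $c\ge4$, let $\omega_c$ be the smaller root of $\omega^2-(c-1)\omega+1=0$. The other root is $1/\omega_c$, and $\omega_c\le(3-\sqrt5)/2<0.382$. Define the acute angle $\alpha(c)$ by

$$\sin^2\alpha(c)=\frac{\omega_c}c=\frac{c-1-\sqrt{(c-1)^2-4}}{2c}.$$

Then $\alpha(4)$ is exactly 18 degrees, and $\alpha(c)\sim1/c$ radians as $c\to\infty$.

**Theorem 4.** For $c\ge4$, the angle $\alpha(c)$ is the limit of accuracy that an ignorant single set can guarantee, in the following sense.

(a) There is one convex ignorant set, not depending on $c$, $\varepsilon$ or the true atom, that works above the limit. Under every atom of strength $c\ge4$, and for every $\varepsilon>\alpha(c)$, it almost surely favors $S_\varepsilon$ for all large $n$.

(b) Let $\varepsilon<\alpha(c)$, and let the true positions be drawn independently from $N(0,c)$, so that the true atom almost surely has strength $c$. There are $A,\gamma>0$ such that every ignorant ensemble of $m$ sets favors $S_\varepsilon$ after $n$ observations with probability at most $Ame^{-\gamma n}$, averaged over the positions. A finite ignorant ensemble almost surely favors it only finitely often.

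**Proof.** Let a unit vector make an angle $\alpha$ with the true line, and put $\omega=c\sin^2\alpha$. Complete that vector to an orthonormal basis, choosing the sign of the second vector so that

$$\Sigma=\begin{pmatrix}a&b\\ b&d\end{pmatrix}\quad\text{with } b\ge0 .$$

Then $a=1+c-\omega$, $d=1+\omega$, $b^2=\omega(c-\omega)$ and $ad-b^2=1+c$. In particular,

$$b^2-d=(\omega-\omega_c)(1/\omega_c-\omega). \tag{7}$$

*Part (b).* Averaged over the positions, the $X_i$ are independent $N(0,\Sigma)$ vectors. Take $u_1$ at an angle $\alpha$ with $\varepsilon<\alpha<\alpha(c)$, and use the basis just described. Write $\Sigma=M+V$, where

$$M=\begin{pmatrix}(1+c)/d&0\\0&0\end{pmatrix},\qquad V=\begin{pmatrix}b^2/d&b\\ b&d\end{pmatrix}.$$

Both matrices are positive semidefinite. So we may realize $X_i$ as $Y_i+\eta_i$, with independent $N(0,M)$ and $N(0,V)$ terms.

By (7), $b^2<d$. For $u=(\cos\delta,\sin\delta)$, it follows that

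$$\sqrt{u^\top Vu}=\frac{|b\cos\delta+d\sin\delta|}{\sqrt d}\ \le\ 1+\sqrt d\,|\sin\delta| .$$

For $z\ge0$, the inequality $\log(1+z)\ge z-z^2/2$ gives $\psi((1+z)^2)\le2z^2$. Since $\psi$ is nondecreasing,

$$u^\top Mu+\psi(u^\top Vu)\ \le\ u_1^\top Mu_1-\Big(\frac{1+c}d-2d\Big)\sin^2\delta .$$

The coefficient of $\sin^2\delta$ in parentheses is positive, because $d<1.382$ gives $2d^2<5\le1+c$. Also, $\sin^2\delta$ is bounded away from zero on the directions of $S_\varepsilon$. So (4) holds, and Lemma 4 and the Borel–Cantelli lemma give (b).

*Part (a).* Use one move for each rational $\delta$, each rational $\tau>1$, and each $k\in\{0,1\}$. The move rotates $u$ through the angle $\delta$ to $u'$, and independently replaces each $\mu_i$ by an $N(k\mu_i,\tau-1)$ variable $\mu'_i$. Let $C$ be the set of Lemma 2 for these moves.

Write $y=u\cdot x$ and $y'=u'\cdot x$. Gaussian convolution gives

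$$\mathbb E\,g(\mu',y')=\tau^{-1/2}\exp\Big(\frac{y'^2}2-\frac{(y'-k\mu)^2}{2\tau}\Big).$$

We also have

$$\frac{(y'-k\mu)^2}\tau\ \le\ \frac{(y'-ky)^2}{\tau-k}+(y-\mu)^2 .$$

This is immediate for $k=0$, and is the Cauchy–Schwarz inequality for $k=1$. Therefore, whatever the positions of an atom with direction $u$, its expected likelihood after the move is at least $\exp\big(\frac n2F(u,\Sigma_n)\big)$ times its own likelihood, where

$$F(u,\Sigma)=u'^\top\Sigma u'-u^\top\Sigma u-\log\tau-\frac{(u'-ku)^\top\Sigma(u'-ku)}{\tau-k}.$$

We claim that some move has $F(u,\Sigma)>0$ whenever $u$ has $\omega>\omega_c$. By continuity, it is enough to find real values of $\delta$ and $\tau$.

If $\omega_c<\omega<1/\omega_c$, then $b>\sqrt d$ by (7). Rotate toward the second basis vector through a small angle $\delta>0$, and take $k=1$ and $\tau=1+\delta\sqrt d$. Then

$$F=2\delta(b-\sqrt d)+O(\delta^2)>0 .$$

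If $\omega\ge1/\omega_c$, take $u'=u_0$, $k=0$ and $\tau=1+c$. Since $1/\omega_c=c-1-\omega_c$,

$$F=\omega-1-\log(1+c)\ >\ c-2.382-\log(1+c).$$

The last expression increases with $c$. It is positive at $c=4$, because $\log5<1.61$. This proves the claim.

The directions at angle at least $\varepsilon$ from the true line form a compact set. By the claim, finitely many arcs cover it, on each of which one move has $F(u,\Sigma')\ge2\gamma$ for all $\Sigma'$ near $\Sigma$, with a common $\gamma>0$. Almost surely $\Sigma_n\to\Sigma$. For large $n$, Lemma 2 then applies to each arc with $L=e^{\gamma n}$. So the posterior probability of not $S_\varepsilon$ tends to zero uniformly over $C$. //

## 8. A NOTE ON THE ASSUMPTIONS

The exponential lower bounds need much less than A1. Fix any $\kappa>0$, and suppose only that each set contains, for every atom, a prior giving that atom probability at least $\kappa$. Every contamination set $\{(1-\kappa)p_0+\kappa p: p\text{ arbitrary}\}$ has this property. The first inequality in (2) then holds weakly, with a measure of mass at most $1/\kappa$. So (3) and Lemma 4 hold with $m/\kappa$ in place of $m$, and Theorems 2(c), 3(b) and 4(b) remain true, with constants allowed to depend on $\kappa$.

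For line fitting, point masses can be avoided altogether. It is enough that each set contain, for every nonempty open sentence, a prior giving it probability at least $\kappa$. In Lemma 4, replace $\theta_n$ by the open box of atoms whose direction and first $n$ positions are within $1/n$ of its own. For large $n$ this box is outside $S$. While $\Sigma_n$ stays bounded, the root mean square residual varies over the box by $O(1/n)$. So (6) holds throughout the box, and the rest of the proof is unchanged.

The separation also occurs with identically distributed observations. Give each point an observed label $t_i$, drawn independently and uniformly from $[0,1]$. Let its position be $\mu(t_i)$, where $\mu$ is an unknown continuous function. An atom is now a pair $(u,\mu)$, and Theorem 3 holds with $c=\int\mu^2>0$. For part (a), interpolation leaves the maximized likelihood unchanged. For part (b), condition on the labels as well as on $Y$ in Lemma 4. As the rival function, take the first polynomial, in a fixed list of those with rational coefficients, that is within $1/n$ of $u_1\cdot Y_i$ at each $t_i$ for $i\le n$.

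## 9. CONCLUSIONS

The case for ensembles does not depend on an impartiality axiom. Complete ignorance and the demand to learn the truth are already incompatible with every single set of priors in some simple problems, and Snow's ensemble solves those problems.

For the finite trial models of Section 5, the boundary is exact: ensembles can learn when $\Delta>0$, and single sets when $\Gamma>0$. In Gaussian line fitting, unanimity leaves an uncertainty about the direction that no amount of data removes.

Two quantities are not determined here. One is the exact growth rate of the number of sets needed when $\Gamma\le0<\Delta$. The other is the exact limiting angle when $c<4$.
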